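# Partial Strong Structural Controllability of Networks with Undirected Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured system has partial strong structural controllability (PSSC) if it is controllable for almost all values of its generic parameters and all admissible values of its unspecified ones. The available graph criteria require that no two entries share a parameter, and that there be either one input or one unspecified entry. This paper treats networks with any number of inputs in which selected links are undirected, so that two entries share a weight. We show that PSSC of such networks is the same over the real and complex fields, and we characterize nonzero uncontrollable modes through the bipartite components formed by the unspecified links. If both ends of every undirected link have self-loops, we characterize the zero mode as well and decide PSSC in deterministic polynomial time. Without this assumption the problem is coNP-complete, even when the unspecified links form a matching. Finally, over the complex field, we give a randomized polynomial-time test that allows known constants, polynomial dependence on the generic parameters, and unspecified parameters of rank-one or reciprocal type. It requires an independent generic self-loop at each end of a reciprocal link.

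## 1. Introduction

The topology of a network is usually better known than its weights. Structural controllability [1] asks for controllability at almost all weights and is decided by reachability and matchings. Strong structural controllability (SSC) [2] asks for it at all nonzero weights and is decided by zero forcing [3, 4].

Zhang and Xia [5] joined the two notions in PSSC, where some entries are generic and the others are chosen in the worst way. They obtained efficient criteria for one input, and for several inputs with one unspecified entry. They left open the general multi-input case and the real field. A variant in which unspecified entries may vanish was introduced in [6].

These works give each entry its own parameter. In many physical networks a coupling acts equally in both directions, so that $A_{ij}=A_{ji}$. This constraint does not change the conditions for structural controllability [7, 8], nor those for SSC when the diagonal is arbitrary [3]; see also [9], and [10] for paths and cycles with zero diagonal. Between the two extremes it does change the answer.

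**Example 1 (Motivating example).** Consider two modules with generic self-dynamics $d_i$ and unspecified couplings $u_1,u_2$:

$$A=\begin{bmatrix}d_1&u_1&0&0\\u_1&d_2&0&0\\0&0&d_3&u_2\\0&0&u_2&d_4\end{bmatrix}.$$

Let $B$ be a generic $4\times3$ matrix. Then $q^\top B=0$ determines $q$ up to scale. Eliminating $u_1,u_2$ from $q^\top A=\lambda q^\top$ gives

$$(d_1-\lambda)q_1^2=(d_2-\lambda)q_2^2,\qquad (d_3-\lambda)q_3^2=(d_4-\lambda)q_4^2 .$$

These equations generically prescribe different values of $\lambda$, so the system is controllable for all $u_1,u_2$. If the four off-diagonal entries could be chosen independently, they could make $q$ a left eigenvector. $\square$

The example shows where the difficulty lies. Eliminating an unspecified link leaves a quadratic equation in $q$, so the linear rank arguments of [5] no longer apply. Moreover, a generic link can occur in two of these equations, so their coefficients are dependent. The main contributions are as follows.

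1) For networks with directed and undirected links, we give an algebraic criterion for PSSC and show that the real and complex notions coincide (Theorem 1).

2) We give an exact graph criterion for nonzero uncontrollable modes. When both ends of every undirected link have self-loops, it extends to the zero mode and yields a deterministic polynomial-time test for any number of inputs (Theorems 2 and 3).

3) Without that assumption, deciding PSSC is coNP-complete, even if the state graph consists of four-cycles and isolated nodes (Theorem 4).

4) Over $\mathbb C$, we give a randomized polynomial-time test for models with interrelated generic parameters and with rank-one or reciprocal unspecified parameters. Here each end of a reciprocal link must have its own generic self-loop (Theorem 5).

Self-loops represent nodal dynamics, whose importance for controllability was stressed in [11]. Some restriction on the unspecified parameters is to be expected, since deciding whether a real affine family contains an uncontrollable system is NP-hard [12].

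We use Lovász's rank formula [13] and the circuits of Lorea's hypergraphic matroid [14], and we borrow the word *fort* from zero forcing [15]. The form of our graph criterion was suggested by Bernstein's theorem [16], which concerns equations with independent generic coefficients. Our main technical step is to show that the shared coefficients create no further obstruction.

Section 2 formulates the problem. Section 3 gives the criteria and their complexity. Section 4 treats interrelated parameters, and Section 5 relates the results to the existing theory. Proofs are collected in the appendix.

**Notations:** $[n]=\{1,\dots,n\}$, $\mathbb F\in\{\mathbb R,\mathbb C\}$, and $E_{ij}$ is a matrix unit. The support of a vector is the set of indices of its nonzero coordinates.

## 2. Problem formulation and preliminaries

### 2.1. Structured networks

Consider $\dot x=Ax+Bv$ with $n$ states and $m$ inputs. A *structured network* consists of a pattern

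$$\bar M=[\bar A,\bar B]\in\{0,*,\times,?\}^{n\times(n+m)}$$

and a set of *links*. A link is an unordered pair $\{i,j\}$ of distinct states with $\bar A_{ij}=\bar A_{ji}\ne0$. Its two entries carry the same parameter. Every other nonzero entry has its own parameter, so directed couplings are also allowed.

The $*$ parameters are *generic* and form a vector $p$. The $\times$ and $?$ parameters are *unspecified* and form a vector $u$. We call $u$ *admissible* if its $\times$ coordinates are nonzero. The $?$ coordinates are unrestricted, as in [4]. The model of [5] is the case with no links and no $?$ entries.

The following assumption is used only where stated.

**Assumption 1.** Every state $j$ that lies on a link has a self-loop, that is, $\bar A_{jj}\neq0$.

### 2.2. Notion of PSSC

**Definition 1.** A structured network is *PSSC over $\mathbb F$* if, for almost all $p$ over $\mathbb F$, the pair $(A,B)$ is controllable for every admissible $u$ over $\mathbb F$.

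By the PBH test, $(A,B)$ is uncontrollable exactly when

$$q^\top[A-\lambda I,\;B]=0\tag{1}$$

for some $\lambda\in\mathbb C$ and nonzero $q\in\mathbb C^n$. The mode $\lambda$ has *type* $\varepsilon=0$ if $\lambda=0$, and type $\varepsilon=1$ otherwise.

**Definition 2.** A nonempty set $S\subseteq[n]$ is *$\varepsilon$-vulnerable over $\mathbb F$* if, for a set of $p$ of positive measure, some admissible $u$ over $\mathbb F$ allows a solution of (1) in which $q$ has support $S$ and $\lambda$ has type $\varepsilon$.

Thus PSSC holds if and only if no set is vulnerable of either type.

### 2.3. Preliminaries

Fix $S$ and $\varepsilon$. An *$S$-entry* is a position $(i,j)$ with $i\in S$ and $\bar M_{ij}\ne0$. A link is *internal* if both its ends lie in $S$. An $S$-entry that belongs to no internal link is *private*.

The *terms* of column $j$ are its $S$-entries, together with a *$\lambda$-term* in row $j$ if $\varepsilon=1$ and $j\in S$. Columns without terms are ignored. On the remaining columns, form the graph whose edges are the unspecified internal links. Its connected components, including singletons, are called *classes*.

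**Definition 3.** A class $C$ is *binding* if it is bipartite and none of its columns has a private unspecified entry. Its *scope* $N(C)$ is the set of rows of the terms in its columns. For a family $\mathcal J$ of binding classes, put $N(\mathcal J)=\bigcup_{C\in\mathcal J}N(C)$. A *circuit* of $S$ is a minimal nonempty family $\mathcal J$ with $|N(\mathcal J)|\le|\mathcal J|$.

Each binding class represents one equation that survives the elimination of $u$ from (1). Scopes are nonempty, so minimality gives $|N(\mathcal J)|=|\mathcal J|$ for every circuit.

**Remark 1.** If more than $|Y|$ binding classes have their scopes in a nonempty set $Y$, then there are at least two circuits. Indeed, these classes contain a circuit, and they still contain one after a member of the first circuit is removed.

The next lemma is Lovász's consequence of Edmonds' matroid intersection theorem.

**Lemma 1 ([13]).** *Let $b_e$ and $a_e$, $e\in E$, be finitely many linear forms on finite-dimensional real spaces $T$ and $V$, respectively. For generic $w$, the bilinear form $\sum_e w_eb_e(t)a_e(\varphi)$ has zero left kernel if and only if every subspace $T'\subseteq T$ satisfies*

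$$\dim\operatorname{span}\{a_e:\ b_e|_{T'}\ne0\}\ge\dim T'.$$

## 3. Properties and conditions of PSSC

### 3.1. Properties

Keep $S$ and $\varepsilon$ fixed. For a real array $w=(w_{ij})$ indexed by the $S$-entries, let $s_j(w)=\sum_iw_{ij}$. Let $W$ be the space of arrays with $w_{ij}=w_{ji}$ on internal links and with $s_j(w)=0$ for every column that has no $\lambda$-term.

For a binding class $C$, let $\sigma_C$ equal $1$ on one side of its bipartition, $-1$ on the other, and $0$ on all other columns. Let $T$ be the span of all these vectors, and $T_{\mathcal J}$ the span of those with $C\in\mathcal J$. Let $T_0$ consist of the $t\in T$ that vanish on every column having a private entry or a $\lambda$-term, and that satisfy $t_i+t_j=0$ on every internal link.

For $t\in T$, $\varphi\in\mathbb R^S$ (extended by zero) and $\mu\in\mathbb R$, define

$$\Phi_w(t;\varphi,\mu)=\sum_{(i,j)}w_{ij}\,t_j\,(\varphi_i-\varphi_j-\mu),\tag{2}$$

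where the sum runs over the $S$-entries.

**Theorem 1.** *In any structured network, $S$ is $\varepsilon$-vulnerable over $\mathbb C$ if and only if it is $\varepsilon$-vulnerable over $\mathbb R$. This holds if and only if some $w\in W$ satisfies:*

*a1) $w_{ij}\ne0$ on every $S$-entry of type $\times$, and $s_j(w)\neq0$ for every column with a $\lambda$-term;*

*a2) the left kernel of $\Phi_w$ in $T$ equals $T_0$.*

*Consequently, PSSC of a structured network does not depend on the field, and deciding it lies in coNP.*

From now on we omit the field when speaking of structured networks.

### 3.2. Necessary and sufficient conditions

In this subsection, either $\varepsilon=1$ or Assumption 1 holds. Every column with a term then has a private entry or a $\lambda$-term, so $T_0=0$. Write $\Psi_w(t,\varphi)=\Phi_w(t;\varphi,0)$.

**Proposition 1.** *For generic $w\in W$, the form $\Psi_w$ has zero left kernel on $T_{\mathcal J}$ if and only if $\mathcal J$ contains no circuit.*

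A circuit therefore has one equation too many when $\lambda$ is fixed. The next definition identifies the circuits for which varying $\lambda$ does not help.

**Definition 4.** Let $\varepsilon=1$. A circuit $\mathcal J$ is *graded* if there is a function $h:N(\mathcal J)\to\mathbb R$ with the following properties for every $C\in\mathcal J$ and $j\in C$.

- If $j\notin S$, then $h$ is constant on the rows of the $S$-entries of column $j$.
- If $j\in S$, then an $S$-entry $(i,j)$ satisfies $h_i=h_j$ when it belongs to a link joining opposite sides of $C$, and $h_i=h_j+1$ otherwise.

This can be checked by one graph search. A circuit is never graded if one of its columns $j\in S$ has a self-loop.

**Proposition 2.** *Let $\varepsilon=1$ and let $\mathcal J$ be a circuit. For generic $w\in W$, the form $\Phi_w$ has zero left kernel on $T_{\mathcal J}$ if and only if $\mathcal J$ is not graded.*

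**Definition 5.** A nonempty set $S$ is an *$\varepsilon$-fort* if:

b1) no column has a $\times$ entry or a $\lambda$-term as its only term;

b2) either $S$ has no circuit, or $\varepsilon=1$ and $S$ has exactly one circuit, which is not graded.

**Theorem 2.** *In any structured network, a set is $1$-vulnerable if and only if it is a $1$-fort. Under Assumption 1, a set is $0$-vulnerable if and only if it is a $0$-fort. Hence, under Assumption 1, the network is PSSC if and only if it has no fort of either type.*

**Example 2 (Example 1 continued).** Take $r$ modules and a fully generic $2r\times m$ matrix $B$. For any nonempty $S$, every input is a binding class, and every module meeting $S$ supplies another. If $m\ge r+1$, there are at least $m+|S|/2>|S|$ binding classes. By Remark 1 there is no fort.

If $m\le r$, the full state set is a $1$-fort: it has no circuit when $m<r$, and one ungraded circuit when $m=r$. Thus PSSC holds exactly when $m\geq r+1$. If the off-diagonal entries are made independent, only the inputs are binding for the full state set, and $2r$ inputs are needed. $\square$

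**Example 3.** Take one module and one generic input $b$. For $S=\{1,2\}$ and $\varepsilon=1$, the module and the input form the only circuit. If the diagonal is zero, a constant $h$ grades it, so $S$ is not a $1$-fort. If the diagonal is generic, $S$ is a $1$-fort. Both conclusions agree with

$$\det[b,Ab]=u_1(b_1^2-b_2^2)+(d_2-d_1)b_1b_2.\qquad\square$$

### 3.3. Efficient verification of the proposed conditions

There are exponentially many candidate sets $S$. The following property makes it unnecessary to enumerate them.

**Proposition 3.** *Suppose that $\varepsilon=1$ or that Assumption 1 holds. Let $\mathcal J$ be a circuit of $S$, and put $K=N(\mathcal J)$.*

*1) Every $\varepsilon$-fort contained in $S$ either contains $K$ or is disjoint from $K$.*

*2) If $K\subseteq S'\subseteq S$, then $\mathcal J$ is a circuit of $S'$ with the same terms.*

To *clean* a set, repeatedly find a column that violates b1) and delete the row of its only term. No fort contained in the set can use that row. For a given $\varepsilon$, the algorithm starts with $S=[n]$ and repeats the following steps.

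1. Clean $S$. If $S$ is empty, report that no fort exists. Otherwise, if $S$ has no circuit, return $S$.
2. Choose a circuit $\mathcal J$ and put $K=N(\mathcal J)$.
3. If $\varepsilon=1$ and $\mathcal J$ is not graded, run a *trial* on a copy $S'$ of $S$, repeating:
   - Clean $S'$, and abandon the trial if $K\not\subseteq S'$.
   - If $\mathcal J$ is the only circuit of $S'$, return $S'$.
   - Otherwise delete from $S'$ the scope of another circuit.
4. Replace $S$ by $S\setminus K$.

**Theorem 3.** *Let $\nu$ be the number of nonzero entries of $\bar M$. Under Assumption 1, PSSC can be decided deterministically in time $O(n^3(n+\nu))$, for any number of inputs. Without Assumption 1, the same bound holds for deciding whether a $1$-vulnerable set exists.*

For the zero mode, the assumption cannot simply be dropped unless P = NP.

**Theorem 4.** *Deciding PSSC of a structured network is coNP-complete. This remains true when $\bar A$ has zero diagonal, its graph is a disjoint union of undirected four-cycles and isolated nodes, and the unspecified links form a matching.*

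## 4. Systems with interrelated parameters

Physical models also contain known constants, and one physical quantity may enter many entries. Consider

$$[A,B]=M_0(p)+\sum_{j\in R}d_jE_{jj}+\sum_k u_k\,\alpha_k\beta_k^\top+\sum_{\{i,j\}\in\mathcal L,\ i<j}u_{ij}\,(E_{ij}+\gamma_{ij}E_{ji}).\tag{3}$$

Here $M_0$ is any matrix of polynomials with rational coefficients, listed by monomials with exponents in unary. The vectors $\alpha_k,\beta_k$ and the nonzero ratios $\gamma_{ij}$ are rational. The set $\mathcal L$ consists of pairs of distinct states, called *reciprocal links*, and $R$ is the set of their ends.

The parameters $(p,d)$ are generic. Each $u_k$ and $u_{ij}$ is unspecified, of type $\times$ or $?$, and PSSC is defined as before. Rank-one terms include single entries and diffusive (Laplacian) couplings. Reciprocal terms include symmetric and skew-symmetric couplings.

**Theorem 5.** *PSSC over $\mathbb C$ of the model (3) can be decided in randomized polynomial time with bounded error.*

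The test solves (1) for the self-loops $d_j$ and looks for minimal algebraic dependencies among the resulting functions. These dependencies obey an analogue of Proposition 3. Together with Theorem 1, this removes the need for self-loops on generic links, at the cost of randomization.

**Corollary 1.** *Suppose that both ends of every unspecified link of a structured network have diagonal entries of type $*$ or $?$. Then PSSC, over either field, can be decided in randomized polynomial time with bounded error.*

## 5. Implications for the existing theory

Assumption 1 is vacuous when there are no links. The questions on multiple inputs and on the real field raised in [5] are therefore special cases of Theorems 1–3.

**Corollary 2.** *For the structured systems of [5], with any numbers of inputs and unspecified entries, real and complex PSSC coincide. They are characterized by the absence of forts and are decidable in polynomial time.*

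Theorem 2 also shows when symmetry can be ignored. To *untie* a network is to replace each link by two independent entries of the same type.

**Corollary 3.** *Suppose that Assumption 1 holds and that every unspecified link has an end with an unspecified self-loop. Then untying the network does not change whether it is PSSC.*

This covers structural controllability with self-loops and SSC with arbitrary diagonal. Under Assumption 1, symmetry can thus matter only when an unspecified link joins two nodes with generic self-dynamics. Example 2 shows that it can then nearly halve the number of inputs required.

## 6. Conclusions

For networks whose undirected links join nodes with self-loops, PSSC has an exact graph criterion and a deterministic polynomial-time test, valid over both fields and for any number of inputs. Without self-loops, nonzero modes remain tractable, while the zero mode makes the problem coNP-complete. Over $\mathbb C$, randomized tractability extends to the models (3). It remains open whether Theorem 5 can be derandomized, and whether the networks of Corollary 1 admit a graph criterion for the zero mode.

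## Appendix: Proofs of the technical results

**Proof of Theorem 1.** Let $M=[A,B]$ and let $q$ have support $S$. For each $S$-entry put

$$w_{ij}=q_iM_{ij}q_j\quad(j\in S),\qquad w_{ij}=q_iM_{ij}\quad(j\notin S).\tag{4}$$

Then (1) is equivalent to $G=0$, where $G_j=s_j(w)-\lambda q_j^2$ if column $j$ has a $\lambda$-term, and $G_j=s_j(w)$ otherwise. We regard $G$ as a function of $p$, of admissible $u$, of the nonzero coordinates $q_i$, and, when $\varepsilon=1$, of $\lambda\ne0$. At a zero of $G$, the array $w$ lies in $W$, or in its complexification, and satisfies a1).

*Derivatives.* Let $\mathbf e_j$ denote the $j$th unit vector. The derivative of $G$ in the parameter of a private entry $(i,j)$ is a nonzero multiple of $\mathbf e_j$. For an internal link $\{i,j\}$ it is a nonzero multiple of $\mathbf e_i+\mathbf e_j$. Hence the covectors that annihilate all derivatives in $u$ are exactly those in $T$.

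At a zero of $G$, take the variation $\delta q_i=\varphi_iq_i$, $\delta\lambda=\mu\lambda$. For $j\in S$ it gives

$$\delta G_j=\sum_iw_{ij}(\varphi_i+\varphi_j)-s_j(w)(2\varphi_j+\mu)=\sum_iw_{ij}(\varphi_i-\varphi_j-\mu).$$

The last expression is also valid for $j\notin S$, because then $s_j(w)=0$. Thus $t^\top\delta G=\Phi_w(t;\varphi,\mu)$.

Suppose that $t$ annihilates the derivatives in both $p$ and $u$. Then $t$ vanishes on columns with private entries, and $t_i=-t_j$ on internal links. It follows that

$$\Phi_w(t;\varphi,0)=-2\sum_{j\in S}t_js_j(w)\varphi_j.\tag{5}$$

If $\varepsilon=1$, then by a1) this vanishes for all $\varphi$ only when $t=0$. If $\varepsilon=0$, these vectors $t$ form $T_0$, and $t^\top G$ is identically zero. In both cases $G$ takes values in the annihilator of $T_0$ and is a submersion onto that space at each of its zeros.

So $Z=G^{-1}(0)$ is a manifold. Its projection to $p$ is a submersion exactly at the points where a2) holds.

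*Equivalence.* The space $T_0$ lies in the left kernel of $\Phi_w$ for every $w\in W$. For $\varepsilon=1$ it is zero, and for $\varepsilon=0$ this follows from (5), since all $s_j(w)$ vanish. Hence a1) and a2) define a Zariski open subset of $W$.

If $S$ is vulnerable over $\mathbb C$, Sard's theorem gives a complex point of $Z$ at which the projection is a submersion. The Zariski open set is therefore nonempty, and it contains almost all real points of $W$.

Conversely, suppose that this set is nonempty. If $\varepsilon=0$, take a real point $w$ in it and put $q_i=1$ on $S$. If $\varepsilon=1$, then a1) shows that every column $j\in S$ has an $S$-entry. The array equal to $1$ in these columns and $0$ elsewhere lies in $W$. Near it we choose a real $w$ satisfying a1), a2) and $s_j(w)>0$ for $j\in S$, and we put $\lambda=1$ and $q_j=\sqrt{s_j(w)}$.

In either case, recover the $S$-entries from (4) and set all other parameters to $1$. This is a real point of $Z$ at which the projection is a submersion. The real image contains an open set, so $S$ is vulnerable over $\mathbb R$.

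Finally, a real set of positive measure is Zariski dense, and the complex set of $p$ in Definition 2 is constructible. Thus real vulnerability implies complex vulnerability.

*Certificates.* The space $W$ has an integer basis of polynomial size. If a1) and a2) can be satisfied, they hold off the zero set of a nonzero polynomial of polynomial degree. They then hold at an integer point $w$ of polynomial size. The triple $(S,\varepsilon,w)$ certifies that the network is not PSSC. $\square$

**Coordinates on $W$.** Suppose that $\varepsilon=1$ or that Assumption 1 holds. In each column $j$ choose a *pivot* term: the $\lambda$-term if there is one, otherwise $(j,j)$ if it is an $S$-entry, and otherwise any $S$-entry. Let $\pi(j)$ be its row. If column $j$ lies on an internal link, then $\pi(j)=j$. In particular, no pivot belongs to an internal link.

The non-pivot $S$-entries, with each internal link counted once, are thus free coordinates $w_e$ on $W$. We call them *edges*, the entry $(i,j)$ joining $i$ to $\pi(j)$. Put $\delta_j=1$ if column $j$ has a $\lambda$-term, and $\delta_j=0$ otherwise. Then $\Phi_w=\sum_ew_e\Phi_e$, where

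$$\Phi_e=\begin{cases}t_j(\varphi_i-\varphi_{\pi(j)}-\delta_j\mu),&e=(i,j)\text{ private},\\ (t_j-t_i)(\varphi_i-\varphi_j)-\varepsilon(t_i+t_j)\mu,&e=\{i,j\}\text{ internal}.\end{cases}\tag{6}$$

Consequently $\Psi_w=\sum_ew_eb_e(t)a_e(\varphi)$. Here $a_e=\varphi_i-\varphi_{\pi(j)}$, while $b_e=t_j$ for a private entry and $b_e=t_j-t_i$ for an internal link. The edges in the columns of a class $C$ form a connected graph on $N(C)$.

**Proof of Proposition 1.** Let $\mathcal J$ be a circuit. For $t\in T_{\mathcal J}$, the value $\Psi_w(t,\varphi)$ depends only on $\varphi|_{N(\mathcal J)}$ modulo constants. That space has dimension $|\mathcal J|-1$, so the left kernel is nonzero.

Now suppose that $\mathcal J$ contains no circuit. We verify the condition of Lemma 1. Let $T'\subseteq T_{\mathcal J}$ be a nonzero subspace. Let $\mathcal J'$ be the family of classes on which $T'$ does not vanish identically, and let $E'$ be the set of edges in their columns.

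Each connected component of the graph $(N(\mathcal J'),E')$ has vertex set $N(\mathcal J'')$, where the families $\mathcal J''$ partition $\mathcal J'$. Since $|N(\mathcal J'')|\geq|\mathcal J''|+1$, the forms $a_e$ with $e\in E'$ have rank at least $|\mathcal J'|$.

Call $e\in E'$ *silent* if $b_e|_{T'}=0$. A private entry is not silent. Neither is an unspecified internal link, because $b_e=2t_j$ for such a link. A silent edge is therefore a generic link $\{i,j\}$ with $t_i=t_j$ on $T'$, and both its ends lie in classes of $\mathcal J'$.

View the silent edges as a graph on the vertex set $\mathcal J'$, and let $\kappa$ be its number of components. On each component, a vector of $T'$ is determined by its value on one class. Hence $\dim T'\le\kappa$.

Each class of $\mathcal J'$ is connected by its unspecified links, which are not silent. Contracting the non-silent edges thus identifies all ends of silent edges that lie in the same class. After this contraction the silent edges have rank at most $|\mathcal J'|-\kappa$. The non-silent edges therefore have rank at least

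$$|\mathcal J'|-(|\mathcal J'|-\kappa)=\kappa\ge\dim T'.$$

Lemma 1 completes the proof. $\square$

**Proof of Proposition 2.** Put $K=N(\mathcal J)$. Only the edges in the columns of $\mathcal J$ are considered. The restriction of $\Phi_w$ to

$$T_{\mathcal J}\times\big((\mathbb R^K/\text{constants})\oplus\mathbb R\big)$$

is a square matrix $\Gamma(w)$ of order $|\mathcal J|$. We show that $\det\Gamma\equiv0$ exactly when $\mathcal J$ is graded.

*A grading forces singularity.* Let $h$ be a grading. No link joins two different classes of $\mathcal J$, or two columns on the same side of one class, since this would require both $h_i=h_j+1$ and $h_j=h_i+1$. For every other edge, (6) gives $\Phi_e(t;h,1)=0$ for all $t\in T_{\mathcal J}$. So $(h,1)$ is a right null vector of $\Gamma(w)$.

*Singularity forces a grading.* Suppose that $\det\Gamma\equiv0$. Apply Proposition 1 to the proper subfamilies of $\mathcal J$. It gives a dense open set $\Omega$ of arrays $w$ for which $\Psi_w$ has rank $|\mathcal J|-1$ on $T_{\mathcal J}$, with a left null vector $t$ that is nonzero on every class of $\mathcal J$.

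For $w\in\Omega$, the matrix $\Gamma(w)$ has corank one and left null vector $t$. Its right null vector can be written $(h,1)$, because the columns belonging to $\Psi_w$ are independent. Its adjugate is a nonzero multiple of the outer product of these two vectors. Differentiating $\det\Gamma\equiv0$ in $w_e$ gives $\Phi_e(t;h,1)=0$ for every edge $e$.

For a private edge this says $h_i-h_{\pi(j)}=\delta_j$. For a link $\{i,j\}$ with $j$ in a class of $\mathcal J$, it says $(t_j-t_i)(h_i-h_j)=t_i+t_j$. Since $t_j\ne0$, we obtain $t_i\ne t_j$ and

$$h_i-h_j=\frac{t_i+t_j}{t_j-t_i}.\tag{7}$$

In particular, $b_e(t)\neq0$ for all edges, and no link joins two columns on the same side of a class. The right side of (7) is $0$ if $i$ and $j$ lie on opposite sides of a class, and $1$ if $i$ lies in no class of $\mathcal J$. Thus $h$ is a grading, provided that no link joins two different classes of $\mathcal J$.

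Suppose that $\{i,j\}$ is such a link, with $j\in C$ and $i\in C'$. For $t'\in T_{\mathcal J}$ near $t$, put

$$w'_e=w_e\,b_e(t)/b_e(t').$$

Then $w'\in\Omega$, and $t'$ is the left null vector of $\Psi_{w'}$. So for all $t'$ in an open set, the differences prescribed above are the differences of a function on $K$. Their signed sum around each cycle of edges therefore vanishes identically, as a rational function on $T_{\mathcal J}$.

Let $\Lambda$ be the set of links $\{i',j'\}$ with $j'\in C$, $i'\in C'$ and $(t_{i'},t_{j'})=\pm(t_i,t_j)$ as linear forms on $T_{\mathcal J}$. These links all carry the same function (7). It has a pole along the hyperplane $t_i=t_j$, and no other edge has a pole along that hyperplane. Hence every cycle traverses links of $\Lambda$ equally often from $C$ to $C'$ and from $C'$ to $C$.

There is consequently a $\psi\in\mathbb R^K$ with $\psi_{i'}-\psi_{j'}=1$ on $\Lambda$ and with zero difference across all other edges. For every $w\in\Omega$ and its null vector $t$,

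$$0=\Psi_w(t,\psi)=(t_j-t_i)\sum_{e\in\Lambda}\pm w_e ,$$

with signs that do not depend on $w$. This is impossible, because $t_j\ne t_i$, the set $\Lambda$ is nonempty, and $\Omega$ is open. $\square$

**Proof of Theorem 2.** Conditions a1) and a2) are Zariski open, so they can be examined separately. In the free coordinates on $W$, a coordinate $w_{ij}$ vanishes identically exactly when its entry is the only term of its column. For a column with a $\lambda$-term, $s_j$ vanishes identically exactly when there is no other term. So a1) can be satisfied if and only if b1) holds.

Take $w$ generic. If there is no circuit, a2) follows from Proposition 1. Each circuit supplies a left null vector of $\Psi_w$ supported on exactly its classes. If $\varepsilon=0$, then $\Phi_w$ does not depend on $\mu$, so any circuit violates a2).

Let $\varepsilon=1$. Two circuits supply two independent null vectors of $\Psi_w$. Some nonzero combination $t$ of them also satisfies $\Phi_w(t;0,1)=0$, so a2) fails. If there is exactly one circuit $\mathcal J$, removing one of its classes leaves a family with no circuit. The left kernel of $\Psi_w$ in $T$ is then a line in $T_{\mathcal J}$. By Proposition 2, a2) holds if and only if $\mathcal J$ is not graded. Theorem 1 now gives the result. $\square$

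**Proof of Proposition 3.** All terms in the columns of $\mathcal J$ have their rows in $K$, and all internal links in these columns have both ends in $K$. This proves 2).

For 1), let $S'\subseteq S$ be a fort, and suppose that $Y=S'\cap K$ is nonempty and different from $K$. The classes of $\mathcal J$ whose scopes miss $Y$ form a proper subfamily with scopes in $K\setminus Y$. By minimality there are at most $|K\setminus Y|-1$ of them. So at least $|Y|+1$ classes $C\in\mathcal J$ have scopes meeting $Y$. We show that each of them contains a binding class of $S'$.

Suppose first that $C\cap S'\ne\emptyset$. Take a component of the unspecified links on $C\cap S'$. Its columns have terms for $S'$: if $|C|=1$, because $N(C)$ meets $Y$, and otherwise because each has a $\lambda$-term or a self-loop. The component is bipartite. An $S'$-entry in its columns is private for $S'$ exactly when it is private for $S$. So the component is binding for $S'$.

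Suppose next that $C\cap S'=\emptyset$. Choose $j\in C$ having an entry with row in $Y$. This column has no unspecified $S'$-entry. Such an entry would either be private for $S$, which is excluded, or belong to an internal link of $S$, which would put its row in $C$. So $\{j\}$ is binding for $S'$.

The classes obtained are distinct, and their scopes lie in $Y$. By Remark 1, $S'$ has two circuits, which contradicts b2). $\square$

**Proof of Theorem 3.** Every returned set is a fort by construction and by Proposition 3. Conversely, let $F$ be a fort contained in the current set $S$. Cleaning preserves this containment. At Step 2, Proposition 3 leaves two cases.

If $F\cap K=\emptyset$, then $F$ survives Step 4. If $K\subseteq F$, then $\mathcal J$ is a circuit of $F$, so $\varepsilon=1$, $\mathcal J$ is not graded, and the trial is run. During the trial, $F$ cannot meet the scope of another circuit. Otherwise it would contain that scope and have two circuits. Hence $F\subseteq S'$ throughout, and the trial returns a fort. The algorithm thus finds a fort whenever one exists, and Theorem 2 applies.

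There are $O(n)$ main rounds, and each trial has $O(n)$ rounds. In one round, cleaning, forming the classes and testing a grading take time $O(n+\nu)$.

To find a circuit, insert the binding classes one at a time, maintaining a matching of classes to rows in their scopes. Suppose that the current family has no circuit. By Hall's theorem, a new class $C$ can always be matched as well, and it creates a circuit exactly when a second copy of $C$ cannot be matched. In that case the classes reached by the failed augmenting-path search form the smallest family $\mathcal J\ni C$ with $|N(\mathcal J)|=|\mathcal J|$, which is a circuit.

A family with no circuit has fewer than $n$ members. So $O(n)$ searches suffice, each taking time $O(n+\nu)$. To look for a circuit other than $\mathcal J$, omit one member of $\mathcal J$. If the remaining family has no circuit, Proposition 1 shows that the generic left kernel of $\Psi_w$ is a line, so $\mathcal J$ is the only circuit. The total time is $O(n^3(n+\nu))$. $\square$

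**Proof of Theorem 4.** Membership in coNP is part of Theorem 1. Given a CNF formula, we construct a network that fails to be PSSC exactly when the formula is satisfiable.

For each variable take states $x_1,x_2,y_1,y_2$. Join them by $\times$ links $\{x_1,y_1\}$ and $\{x_2,y_2\}$ with weights $u_1,u_2$, and by generic links $\{x_1,y_2\}$ and $\{x_2,y_1\}$ with weights $a,b$. Add one input with generic entries at $x_1,x_2$ and another with generic entries at $y_1,y_2$. In (1) these inputs impose $q_{x_2}=cq_{x_1}$ and $q_{y_2}=c'q_{y_1}$ with generic $c,c'$.

At $\lambda=0$ the four state equations become

$$(u_1+bc)q_{x_1}=(a+cu_2)q_{x_1}=0,\qquad (u_1+ac')q_{y_1}=(b+c'u_2)q_{y_1}=0.$$

Suitable nonzero weights allow $q_{x_1}\ne0$ or $q_{y_1}\neq0$. They cannot allow both, since generically $bc\ne ac'$. Let $x_1$ represent the positive literal and $y_1$ the negative one.

Add two isolated states $g,g'$. Add inputs with $\times$ entries on the following sets of rows:

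- $\{g,g'\}$;
- $\{g,g',\ell\}$, for each literal representative $\ell$;
- $g$ together with the representatives of the literals of a clause, for each clause.

Let (1) hold for generic $p$. If $q_g=0$, the first two kinds of input force $q_{g'}=0$ and $q_\ell=0$ for all $\ell$, and hence $q=0$. So $q_g\ne0$, and column $g$ gives $\lambda=0$. Each clause then has a literal with $q_\ell\ne0$, and no two such literals are complementary. The formula is satisfiable.

Conversely, given a satisfying assignment, take $q$ supported on $g$, $g'$ and the pairs $\{x_1,x_2\}$ or $\{y_1,y_2\}$ of the true literals, with the required ratios. Choose the link weights as above. Every $\times$ input meets this support in at least two rows, so it has nonzero entries that annihilate $q$. Thus (1) is solvable for almost all $p$. $\square$

**Proof of Theorem 5.**

*Step 1: removing $p$.* The pairs $(p,d)$ for which some admissible $u$ gives an uncontrollable system are defined by an existential formula. Its number of variables, number of polynomials and degrees are polynomial in the input size. By effective quantifier elimination over $\mathbb C$ [17], such a set is a Boolean combination of the zero sets of $2^{\mathrm{poly}}$ nonzero polynomials of degree $2^{\mathrm{poly}}$.

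Membership is constant off the zero set of their product $\Delta(p,d)$. For a random integer vector $p$ with polynomially many bits, $\Delta(p,\cdot)\not\equiv0$ with high probability [18]. Substituting this $p$ preserves the answer, so we may assume that $M_0$ is rational.

Call a solution of (1) an *attack* if $q\ne0$, $u$ is admissible, and the $d_j$ are algebraically independent over $\mathbb Q$. The set of $d$ that admit an uncontrollable system is constructible over $\mathbb Q$. So PSSC fails exactly when an attack exists.

*Step 2: closed subspaces.* Fix $\lambda\in\mathbb C$ and put $\mathbb K=\mathbb Q(\lambda)$. Introduce variables $z_k$, standing for $u_kq^\top\alpha_k$, and write $\xi=(q,z)$. Define linear forms in $\xi$ by

$$y_k=q^\top\alpha_k,\qquad r=q^\top(M_0-\lambda[I,0])+\sum_kz_k\beta_k^\top .$$

Let $U$ denote the last sum in (3). Then (1) says that $r_j=0$ for $j\notin R$, and that

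$$r_j+(q^\top U)_j+d_jq_j=0\qquad(j\in R).\tag{8}$$

Every attack satisfies the following rules, where neighbours are taken in $\mathcal L$.

(i) $r_j=0$ for $j\notin R$.

(ii) If $y_k=0$, then $z_k=0$. The converse also holds if $u_k$ has type $\times$.

(iii) If $q$ vanishes at $j\in R$ and at all neighbours of $j$, then $r_j=0$.

(iv) If $\{i,j\}\in\mathcal L$ has type $\times$, $r_j=0$, and $q$ vanishes at $j$ and at all neighbours of $j$ other than $i$, then $q_i=0$.

We consider complex subspaces $X$ defined by the vanishing of some of the forms $q_j,r_j,y_k,z_k$. Call $X$ *closed* if the rules hold when "vanishes" means "vanishes identically on $X$". We close a subspace by imposing the conclusions of violated rules. This loses no attack.

For closed $X$, let $S_X$ be the set of $j\in R$ with $q_j\not\equiv0$ on $X$. For $j\in S_X$ define

$$f_j=-\big(r_j+(q^\top U)_j\big)/q_j .$$

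These are rational functions over $\mathbb K$ of $\xi\in X$ and the link weights. An *algebraic circuit* of $X$ is a minimal set $K\subseteq S_X$ for which $f_K$ is algebraically dependent over $\mathbb K$. It has an irreducible relation $P_K(f_K)=0$ over $\mathbb K$, and $P_K$ involves every variable indexed by $K$.

**Claim 1.** *If $X\ne0$ is closed and the functions $f_j$, $j\in S_X$, are algebraically independent over $\mathbb Q$, then an attack exists.*

Choose $\xi\in X$ and the link weights generic over $\mathbb K$. Put $d_j=f_j$ on $S_X$, and extend these values to a vector $d$ that is algebraically independent over $\mathbb Q$. Rule (ii) shows that $q\neq0$ and provides admissible $u_k$ with $z_k=u_ky_k$.

It remains to satisfy (8) for $j\in R\setminus S_X$. Since $q_j=0$, the links from $j$ to $S_X$ affect no other equation, and we may reset their weights. If there is no such link, (iii) gives (8). If there is one, (8) determines its weight, which is admissible by (iv). If there are several, (8) has a solution with all these weights nonzero. This proves Claim 1.

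For any attack, the polynomials over $\mathbb K$ that vanish at $d$ form a prime ideal $I$. Its height is at most one, because $\mathbb K$ has transcendence degree at most one over $\mathbb Q$. So $I$ is zero or is generated by one irreducible polynomial. If $\lambda$ is algebraic, then $I=0$.

**Claim 2.** *Let $K$ be an algebraic circuit of a closed subspace $X$. For an attack with vector $\xi'=(q',z')\in X$, either $q'$ vanishes on all of $K$, or it vanishes nowhere on $K$ and $P_K\in I$.*

Let $S'$ be the support of $q'$, let $U'$ be the link matrix of the attack, and put $K'=K\cap S'$. If $K'=K$, then $f_j(\xi',U')=d_j$ on $K$, so $P_K\in I$.

Suppose that $\emptyset\ne K'\ne K$. Take a general point $(\xi'',U'')$ with $\xi''\in X$, and put $\xi(\tau)=\xi'+\tau\xi''$. Give each link meeting $S'$ its weight in $U'$, and every other link its weight in $U''$. For each $j\in K\setminus K'$ that has a neighbour in $S'$, add $\tau c_j$ to the weight of one link from $j$ to $S'$. These links are distinct for distinct $j$. As $\tau\to0$, the functions $f_j$ behave as follows.

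- If $j\in K'$, then $f_j\to d_j$.
- If $j\in K\setminus K'$ has no neighbour in $S'$, then $r_j(\xi')=0$, and $f_j=f_j(\xi'',U'')$ for all $\tau\ne0$.
- For the other $j\in K\setminus K'$, the numerator of $f_j$ vanishes at $\tau=0$ by (8), and the denominator is $\tau q_j''$. The limit is a nonconstant affine function of $c_j$. We choose $c_j$ to make it equal $f_j(\xi'',U'')$.

Passing to the limit in $P_K(f_K)=0$ gives

$$P_K\big(d_{K'},\,f_{K\setminus K'}(\xi'',U'')\big)=0 .$$

By minimality of $K$, the map $f_{K\setminus K'}$ has Zariski dense image. Hence all coefficients of $P_K$, viewed as a polynomial in the variables of $K\setminus K'$, belong to $I$. They are not all zero, so the generator of $I$ divides each of them. This generator involves only variables of $K'$ and divides $P_K$. That is impossible, since $P_K$ is irreducible and involves all variables of $K$. This proves Claim 2.

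*Step 3: the search for a given $\lambda$.* The *main run* starts with the whole space and repeats the following. Close $X$, and stop if $X=0$. If $X$ has no algebraic circuit, report an attack, as Claim 1 permits. Otherwise choose an algebraic circuit $K$ and impose $q_K=0$. The dimension decreases in each round. If $\lambda$ is algebraic, Claim 2 shows that no attack is lost.

If $\lambda$ is transcendental, imposing $q_K=0$ loses only attacks in which $q$ vanishes nowhere on $K$ and $I=(P_K)$. To find these, first run a trial on a copy $X'$ of $X$. While $X'$ has an algebraic circuit $K_1\ne K$, impose $q_{K_1}=0$ and close $X'$. Abandon the trial if $K\not\subseteq S_{X'}$. The irreducible polynomials $P_{K_1}$ and $P_K$ involve different sets of variables, so $P_{K_1}\notin(P_K)$. By Claim 2, the trial retains all the attacks in question.

If the trial is completed, the relation $P_K(f_K)=0$ still holds on $X'$, and $K$ is its only algebraic circuit. All relations over $\mathbb K$ among the functions $f_j$ on $X'$ are then multiples of $P_K$. If these functions are independent over $\mathbb Q$, Claim 1 gives an attack. Otherwise $(P_K)$ contains a nonzero polynomial over $\mathbb Q$, so no attack has $I=(P_K)$, and the main run resumes.

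*Step 4: choice of $\lambda$ and running time.* All transcendental $\lambda$ are handled by one computation over the rational function field $\mathbb Q(\lambda)$. Each $X$ is the kernel of a sublist of a fixed list of forms, so Cramer's rule gives it a basis over $\mathbb Q[\lambda]$ of polynomial size.

In characteristic zero, algebraic independence is tested by the rank of the Jacobian. For independence over $\mathbb Q$ in a trial, we also differentiate in $\lambda$. After multiplying row $j$ by $q_j^2$, the Jacobian is a polynomial matrix. Its rank is found with exponentially small error by substituting random integers for the coordinates on $X$ and the link weights [18]. Algebraic circuits are found with polynomially many such tests.

Suppose that this computation finds no attack. Every decision of its main run was a rank computation. For each, record a nonzero minor of maximal order after the random substitution, and also record the minors used in Cramer's rule. These are polynomially many polynomials in $\lambda$, each of polynomial size. If an algebraic number is a root of none of them, all the ranks are unchanged at that number. Its main run is then identical and ends with $X=0$.

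It therefore suffices to factor the recorded polynomials over $\mathbb Q$, which takes polynomial time [19], and to perform the main run for one root of each irreducible factor. Conjugate roots give the same answer. These runs use linear algebra in number fields of polynomial degree and the same randomized rank tests. The total time is polynomial, and a union bound controls the error. $\square$

**Proof of Corollary 1.** Let $\mathcal L$ be the set of unspecified links, with $\gamma_{ij}=1$. At $j\in R$, write a $*$ diagonal entry as $d_j$, and a $?$ diagonal entry as $d_j$ plus a parameter of type $?$. Put all other generic entries and links in $M_0$, and treat all other unspecified entries as rank-one terms. Then apply Theorems 5 and 1. $\square$

**Proof of Corollary 3.** Fix $S$ and $\varepsilon$. A class with more than one column contains both ends of an unspecified link, and hence a private unspecified self-loop. So it is not binding, and its columns are not binding after untying either. Every other column with a term is a singleton class in both networks, and it is binding exactly when it has no unspecified $S$-entry. The terms, scopes and grading conditions of these classes are unchanged. The two networks thus have the same forts, and Theorem 2 applies. $\square$
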